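\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\pr}{\mathrm{Pr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Matching Converse for Random Zero-Error\\ List Codes with Independent Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noorzad, Effros, Langberg, and Kostina give a sufficient condition and a
weaker necessary condition for a random codebook to be a zero-error list
code with high probability. This paper shows that for every discrete
memoryless channel and every fixed list size $L$, their sufficient condition
is necessary whenever the letters of a codeword are independent. More
precisely, for such codebooks the union bound gives the failure probability
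up to a factor $C^{L+1}$, where $C$ depends only on the size of the input
alphabet. This holds for all blocklengths, codebook sizes, list sizes, and
letter distributions, which need not be identical. The proof rests on a form
of Han's inequality for R\'enyi divergence. If the nonzero letter
probabilities are bounded below, we also find the critical codebook size up
to a factor independent of the list size. For a fixed list size and a
positive critical rate, we obtain the exact asymptotics of the failure
probability, both for independent letters and for Markov letters with
transition probabilities bounded below.
\end{abstract}

\section{Introduction}\label{sec:intro}

A codebook can be decoded without error into lists of size $L$ exactly when
no channel output is reachable from $L+1$ of its codewords. For a random
codebook, the simplest way to guarantee this is to make the expected number
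of such groups small. The converse is harder. A few unlikely codewords may
account for most of the expectation, and then a large expectation says
little about a typical codebook.

Noorzad, Effros, Langberg, and Kostina \cite{NELK} study this question for
$M_n>L$ codewords drawn independently from a distribution $P_n$ on
$\mathcal X^n$ and sent over a memoryless channel $W$. Let $\epsilon_n$ be
the probability that the codebook is not a zero-error $L$-list code. Their
main result \cite[Theorem 4]{NELK} shows that
\begin{equation}\label{eq:suff}
 M_n^{L+1}2^{-LI_{L+1}(G^n(W),P_n)}\to0
\end{equation}
is sufficient for $\epsilon_n\to0$, and that\footnote{The statement in
\cite{NELK} selects one index $\ell$. We quote the form given by its second
moment estimate. All comparisons with \cite{NELK} refer to the February 2018
version.}
\begin{equation}\label{eq:nec}
 \min_{1\le \ell\le L+1}M_n^{\ell}\,2^{-L\theta^{(\ell)}_{L+1}(G^n(W),P_n)}\to0
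\end{equation}
is necessary. (Section~\ref{sec:model} recalls the notation.) They show that
the two conditions agree for complete multipartite hypergraphs, which are
the hypergraphs of deterministic channels. For other channels, the
conditions can give different rates even with independent and identically
distributed (i.i.d.) letters.

Our aim is to close this gap. Our main result, Theorem~\ref{thm:main} in
Section~\ref{sec:results}, is a nonasymptotic lower bound on $\epsilon_n$ for
every channel and every product distribution $P_n$. It shows that
\eqref{eq:suff} is necessary for all such distributions.
Theorems~\ref{thm:allL} and~\ref{thm:poisson} sharpen this conclusion under
nondegeneracy assumptions. For arbitrary $P_n$, we show that neither
\eqref{eq:suff} nor \eqref{eq:nec} is exact, and we record a variational
condition that is.

\subsection{The Birthday Problem}

Over the identity channel, a codebook fails when $L+1$ messages share a
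codeword, which is the birthday problem. Over a noisy channel, each person
has $n$ attributes, and a group coincides if its members are compatible in
every attribute. Compatibility need not be transitive, so the population no
longer splits into days. Our results show that the birthday estimate
survives the loss of transitivity if the attributes are independent.
Corollary~\ref{cor:bday} gives the critical population size.

\subsection{Prior Works}

Two works are closest to ours. Guruswami, Mosheiff, Resch, Silas, and
Wootters \cite{GMRSW} prove that the first moment gives the threshold
\emph{rate} of a uniformly random code for symmetric properties of bounded
size, including list recovery and perfect hashing. We regard the threshold
rate for i.i.d.\ letters as essentially due to their method. A rate
determines the critical codebook size up to a factor $2^{o(n)}$. Our results
reduce that factor to a constant, or to $1+o(1)$, and allow the letter
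distributions to vary with the position and the blocklength.

Falgas-Ravry and Markstr\"om \cite{FM} study cliques in random subcube
intersection graphs. Their binomial model is our problem for one channel,
with inputs $0,1,*$, and for i.i.d.\ letters with $P(0)=P(1)$. In that case,
their Lemma~7 verifies by calculation an order-two version of our
inequality \eqref{eq:chord}, without the term $\kappa$. For growing
$L=o(n/\log n)$, their bounds on the critical size differ by a factor of
order $Ln^{\delta}$, with $\delta>0$ arbitrary. Theorem~\ref{thm:allL} replaces
this by a constant. For $L/n\to\infty$ they find the leading constant, which
we do not.

For general distributions, Lata{\l}a and Zinn \cite{LZ} give a recursive
criterion for an i.i.d.\ sample to contain a tuple from a given set. The
expectation-threshold theorems \cite{FKNP,PP} locate such thresholds up to a
factor logarithmic in the tuple size, in terms of an optimal cover. These
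results do not say when the plain union bound is accurate. Our
Proposition~\ref{prop:general} belongs to this line of work. It adapts
Talagrand's spread measures \cite{Talagrand} and the planted moment
calculation described in \cite{MNSZ}, and we claim no new method for it.
The new ingredient is Proposition~\ref{prop:convex}, whose relative entropy
counterpart is Han's inequality \cite{Han}. Our Poisson approximation uses
the Stein--Chen coupling method \cite{BHJ}.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states
the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Confusable Tuples and Zero-Error List Codes}\label{sec:model}

Let $(\mathcal X,W(y|x),\mathcal Y)$ be a channel with finite alphabets.
Throughout, $q:=|\mathcal X|\ge2$, $k:=L+1\ge2$, $M\ge k$, and
$[j]:=\{1,\dots,j\}$. We write $\log$ for the binary logarithm.

A set or tuple of inputs is \emph{confusable} if some output $y$ satisfies
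$W(y|x)>0$ for each of its entries $x$. The sets that are not confusable are
the edges of the distinguishability hypergraph $G(W)$. Single inputs are
confusable. Permuting, deleting, or repeating entries preserves
confusability. A tuple of words in $\mathcal X^n$ is confusable for the
memoryless extension $W^n$ if and only if it is confusable in every position.

Let $F(1),\dots,F(M)$ be independent codewords with distribution $P_n$. We
say that $F$ \emph{fails} if some $k$ distinct messages have confusable
codewords. This is equivalent to $F$ not being an $(M,n,L)$ zero-error list
code \cite[Proposition 2]{NELK}. Denote the probability of failure by
$\epsilon$. Let $p>0$ be the probability that $k$ independent codewords are
confusable. In the notation of \cite{NELK},
\[
 p=2^{-LI},\qquad I:=I_{L+1}(G^n(W),P_n).
\]
Define
\[
 \lambda:=\binom Mk p,\qquad N:=p^{-1/k}=2^{\frac{L}{L+1}I}.
\]
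The union bound reads
\begin{equation}\label{eq:union}
 \epsilon\le\lambda\le\Big(\frac{eM}{kN}\Big)^k .
\end{equation}

For $0\le\ell\le k$, let $d_\ell(x_{[\ell]})$ be the probability that the
words $x_{[\ell]}=(x_1,\dots,x_\ell)$, together with $k-\ell$ independent
codewords, are confusable. Let $Q$ be the distribution $P_n^k$ conditioned on
confusability. It is exchangeable, and its marginal on $\ell$ words is
$Q_\ell=P_n^\ell\,d_\ell/p$. The R\'enyi divergence of order $1+\alpha$ is
\[
 D_{1+\alpha}(\mu\|\nu):=\frac1\alpha\log\sum_x\mu(x)^{1+\alpha}\nu(x)^{-\alpha}.
\]
The quantities in \eqref{eq:nec} are then given by
$L\theta^{(\ell)}_{L+1}(G^n(W),P_n)=D_2(Q_\ell\|P_n^\ell)$.

\section{Random Zero-Error List Codes}\label{sec:results}

Condition \eqref{eq:nec} uses one distribution, $Q$, and one order, two. We
begin by freeing both choices. Let $\mathcal Q$ be the set of exchangeable
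distributions on confusable $k$-tuples of words from the support of $P_n$.

\begin{prop}\label{prop:general}
For every channel and every distribution $P_n$, the following hold.

(i) For all $\alpha\in(0,1]$ and $\tilde Q\in\mathcal Q$,
\begin{equation}\label{eq:moment}
 \epsilon^{-\alpha}\le\sum_{\ell=0}^k\binom k\ell
 \bigg[\frac{\binom k\ell}{\binom M\ell}\,
 2^{D_{1+\alpha}(\tilde Q_\ell\|P_n^\ell)}\bigg]^{\alpha}.
\end{equation}

(ii) We have $2^{-k}\Theta\le\epsilon\le\Theta$, where
\[
 \Theta:=\max_{\tilde Q\in\mathcal Q}\ \min_{0\le\ell\le k}\
 \frac{\binom M\ell}{\binom k\ell}\,2^{-D_2(\tilde Q_\ell\|P_n^\ell)}.
\]
\end{prop}

Thus for fixed $L$, condition \eqref{eq:nec} becomes necessary and
sufficient once it is imposed on every sequence of distributions $\tilde Q$
in place of $Q$. This criterion involves an optimization of exponential
dimension. To obtain an explicit one, we keep $Q$ and lower the order.

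Call $P_n$ a \emph{product distribution} if
$P_n(x^n)=\prod_{t=1}^nP_{n,t}(x_t)$ for arbitrary distributions $P_{n,t}$ on
$\mathcal X$. Set
\[
 s:=(4q)^{-11},\qquad h(\ell):=D_{1+s}(Q_\ell\|P_n^\ell),\qquad
 \kappa:=h(2)-2h(1).
\]
Note that $h(0)=0$ and $h(k)=k\log N$. Let $b$ be the largest
$P_n$-probability of a confusable set of words.

\begin{prop}\label{prop:convex}
For every channel and every product distribution $P_n$, the following hold.

(i) The sequence $h(0),\dots,h(k)$ is convex. In particular, $\kappa\ge0$ and
\begin{equation}\label{eq:chord}
 h(\ell)\le\ell\log N-\Big(1-\frac\ell k\Big)\kappa,\qquad \ell\in[k].
\end{equation}

(ii) If $p<1$, then $\kappa>0$.

(iii) If $k\ge q+2$ and all nonzero probabilities $P_{n,t}(x)$ are at least
$\eta>0$, then $\kappa\ge ck\log\frac1{bN}$, where $c>0$ depends only on $q$
and $\eta$.
\end{prop}

The order $1+s$ depends on neither the list size nor the letter
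distributions. This uniformity leads to our main result.

\begin{thm}\label{thm:main}
For every channel with $q$ inputs, all $n\ge1$ and $M>L\ge1$, and every
product distribution $P_n$,
\begin{equation}\label{eq:main}
 \epsilon\ge\bigg[1+\Big(\frac{kN}{M}\Big)^{s}\bigg]^{-k/s}.
\end{equation}
Consequently, with $C_q:=e\,2^{1/s}$,
\begin{equation}\label{eq:twosided}
 C_q^{-(L+1)}\min\{1,\lambda\}\le\epsilon\le\min\{1,\lambda\}.
\end{equation}
\end{thm}

For fixed $L$, the quantity in \eqref{eq:suff} equals $(M/N)^k$ and is within
a constant factor of $\lambda$. This gives the next corollary.

\begin{cor}\label{cor:iff}
Fix a channel and a list size $L$. For any integers $M_n>L$ and any product
distributions $P_n$,
\[
 \epsilon_n\to0\iff M_n^{L+1}2^{-LI_{L+1}(G^n(W),P_n)}\to0 .
\]
If the quantity on the right tends to infinity, then $\epsilon_n\to1$.
\end{cor}

We have not optimized $s$, and $C_q$ is very large. The following three
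examples explain the form of the theorem.

First, order two does not suffice. Take $L=1$ and a channel with $q-1$
noiseless inputs and one input $*$ that reaches all $q-1$ outputs. Let the
letters be i.i.d.\ and uniform, and let $M_n=\lfloor2^{nR}\rfloor$. For one
letter, $p=(3q-2)/q^2$ and $\E d_1^2\ge1/q$. Hence \eqref{eq:nec} holds for
all $R<\log(q/9)$. Corollary~\ref{cor:iff} gives the threshold
$\frac12\log\frac{q^2}{3q-2}$, which is about half as large for large $q$.

Second, independence cannot simply be dropped. Take the same channel with
inputs $0,1,*$. Let $P_n$ put mass $\delta=2^{-3n/4}$ on the all-$*$ word and
spread the rest uniformly over $\{0,1\}^n$. Then $p\sim2\delta$ and
$\E d_1^2\sim\delta$. So \eqref{eq:suff} holds exactly for $R<3/8$, and
\eqref{eq:nec} exactly for $R<3/4$. For $R<3/4$ the all-$*$ word is absent
with high probability, so the classical birthday problem shows that
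$\epsilon_n\to0$ exactly for $R<1/2$. Viewing $W^n$ as a one-letter channel
also shows that $C_q$ must depend on $q$.

Third, the loss in \eqref{eq:twosided} must be exponential in $L$. Take the
binary identity channel, $n=1$, uniform inputs, $k$ even, and $M=3k/2$. Then
$\lambda=2^{1-k}\binom{3k/2}{k}\to\infty$, while Hoeffding's inequality gives
$\epsilon\le2e^{-k/12}$.

For growing $L$, \eqref{eq:union} and \eqref{eq:main} locate the critical
codebook size up to a factor polynomial in $L$. The next theorem removes
this dependence. It applies in particular to i.i.d.\ letters with any fixed
distribution.

\begin{thm}\label{thm:allL}
For every $q$ and $\eta>0$ there is a constant $C$ with the following
property. Consider a channel with $q$ inputs and a product distribution
whose nonzero letter probabilities are at least $\eta$. Then for all $n$ and
$L$,
\begin{align*}
 M\le e^{-2}(L+1)\,2^{\frac L{L+1}I}&\implies\epsilon\le e^{-(L+1)},\\
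 M\ge C\,(L+1)\,2^{\frac L{L+1}I}&\implies\epsilon\ge1-e^{-(L+1)}.
\end{align*}
\end{thm}

For fixed $L$ and a positive critical rate, the constant in
\eqref{eq:twosided} can be eliminated. Here we can also allow memory.

\begin{thm}\label{thm:poisson}
Fix a channel, a list size $L$, and $\eta>0$. There are constants $c,C>0$
with the following property. Suppose $I\ge\eta n$ and $P_n$ is either

(a) a product distribution, or

(b) a Markov chain, not necessarily homogeneous, whose initial and
transition probabilities are all at least $\eta$.

\noindent Then for every $M>L$,
\[
 \Big|\frac{\epsilon}{1-e^{-\lambda}}-1\Big|\le C2^{-cn}.
\]
\end{thm}

Solving $1-e^{-\lambda}=\delta$ for $M$ gives the birthday formula for noisy
channels.

\begin{cor}\label{cor:bday}
Fix $\delta\in(0,1)$, and let $(P_n)$ satisfy the assumptions of
Theorem~\ref{thm:poisson}. The largest $M$ with $\epsilon\le\delta$ equals
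\[
 (1+o(1))\Big[(L+1)!\,\ln\frac1{1-\delta}\Big]^{\frac1{L+1}}
 2^{\frac L{L+1}I_{L+1}(G^n(W),P_n)}.
\]
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:general}}

(i) Let $r_\ell:=\tilde Q_\ell/P_n^\ell$, a symmetric function of $\ell$
words, and define
\[
 Z:=\binom Mk^{-1}\sum_{S\subseteq[M],\,|S|=k}r_k(F(S)).
\]
Then $\E Z=1$, and $Z=0$ unless $F$ fails. H\"older's inequality gives
$\epsilon^{-\alpha}\le\E Z^{1+\alpha}$. By symmetry and Jensen's inequality,
\[
 \E Z^{1+\alpha}=\E\big[r_k(F([k]))Z^\alpha\big]
 \le\E\Big[r_k(F([k]))\;\E\big[Z\,\big|\,F([k])\big]^\alpha\Big].
\]
Grouping the sets $S$ according to $T=S\cap[k]$, we get
\[
 \E\big[Z\,\big|\,F([k])\big]
 =\sum_{T\subseteq[k]}\frac{\binom{M-k}{k-|T|}}{\binom Mk}\,r_{|T|}(F(T)).
\]
For $|T|=\ell$, the coefficient is at most
$\binom{M-\ell}{k-\ell}/\binom Mk=\binom k\ell/\binom M\ell$. Now
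\eqref{eq:moment} follows from the subadditivity of $z\mapsto z^\alpha$ and
the identity
\[
 \E\big[r_k(F([k]))\,r_\ell(F(T))^\alpha\big]=\E r_\ell^{1+\alpha}
 =2^{\alpha D_{1+\alpha}(\tilde Q_\ell\|P_n^\ell)}.
\]

(ii) The lower bound follows from (i) with $\alpha=1$. For the upper bound,
whenever $F$ fails, choose uniformly an ordered $k$-tuple of distinct
messages with confusable codewords. Let $\tilde Q\in\mathcal Q$ be the law of
these codewords given failure. Given $F$ and the chosen set, its order is
uniform. So given $F$, any prescribed $\ell$ messages occupy the first $\ell$
places, in a prescribed order, with probability at most $(k-\ell)!/k!$.
Summing over the $M!/(M-\ell)!$ prescriptions gives
\[
 \epsilon\,\tilde Q_\ell(x_{[\ell]})\le
 \frac{\binom M\ell}{\binom k\ell}\,P_n^\ell(x_{[\ell]}).
\]
Since $2^{D_2}$ is at most the largest likelihood ratio, $\Theta\ge\epsilon$.

\subsection{Proof of Proposition~\ref{prop:convex}}

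We first prove an inequality in two variables. Its key assumption is that
the kernel is largest on the diagonal. In the application, this expresses
the fact that repeating a symbol never destroys confusability.

\begin{lem}\label{lem:kernel}
Let $P$ be a positive distribution on a set $\mathcal V$ with at most $q$
elements. Let $K$ be a symmetric function on $\mathcal V^2$, and put
$g(x):=\sum_yP(y)K(x,y)$ and $\nu(x):=P(x)g(x)$. Suppose that
\[
 0\le K(x,y)\le K(x,x)\le16q^4,\qquad 0<g(x)\le4q^2,\qquad \sum_x\nu(x)=1 .
\]
Then
\[
 \Lambda:=\frac{\sum_{x,y}P(x)P(y)K(x,y)^{1+s}}
 {\big(\sum_xP(x)g(x)^{1+s}\big)^2}\ge1 .
\]
Moreover, let $\mathcal V_0:=\{x:g(x)<1/(2q)\}$ and
$\mathcal V_1:=\mathcal V\setminus\mathcal V_0$. If $P\ge\eta$, then for some
$c=c(q,\eta)>0$,
\begin{equation}\label{eq:remainder}
 \Lambda\ge1+c\Big[\nu(\mathcal V_0)
 +\max_{x,y\in\mathcal V_1}\big(K(x,x)-K(x,y)\big)^2\Big].
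\end{equation}
\end{lem}

\begin{proof}
Let $z$ maximize $\nu$. Then $g(z)\ge\nu(z)\ge1/q$, so $z\in\mathcal V_1$.
Define
\[
 u(x,y):=\frac{K(x,y)}{g(x)g(y)},\quad \Delta:=|\sqrt u-1|,\quad
 w(x):=\Big(\frac{g(x)}{g(z)}\Big)^s,\quad a:=w-1 .
\]
The assumptions give $\sum_y\nu(y)u(x,y)=1$ and $u(x,y)^2\le u(x,x)u(y,y)$.
For $x,y\in\mathcal V_1$, they also give
\begin{equation}\label{eq:V1}
 \Big|\ln\frac{g(x)}{g(z)}\Big|\le\ln(8q^3)\le4q-2,\qquad
 \frac12\le w(x)\le2,\qquad u(x,y)\le64q^6 .
\end{equation}
For $x\in\mathcal V_0$, since $K(x,x)\ge g(x)$,
\begin{equation}\label{eq:V0}
 w(x)\le2^{-s},\qquad u(x,x)\ge\frac1{g(x)}>2q .
\end{equation}

We have $\Lambda=1+\Gamma/\big(\sum_x\nu(x)w(x)\big)^2$, where
\[
 \Gamma:=\sum_{x,y}\nu(x)\nu(y)w(x)w(y)\big(u(x,y)^{1+s}-1\big).
\]
For $u\ge0$, the inequalities $u^{1+s}\ge u+su\ln u$ and
$u\ln u\ge2u-2\sqrt u$ yield
\[
 u^{1+s}-1\ge(1+s)(u-1)+s(\sqrt u-1)^2 .
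\]
Therefore $\Gamma\ge sJ+(1+s)B$, with
\begin{align*}
 J&:=\sum_{x,y}\nu(x)\nu(y)w(x)w(y)\Delta(x,y)^2,\\
 B&:=\sum_{x,y}\nu(x)\nu(y)a(x)a(y)\big(u(x,y)-1\big).
\end{align*}
In $B$ we replaced $w$ by $a$, which is valid because every row and column
of $u-1$ has $\nu$-mean zero. We show that the negative part of $B$ is
$O(s^2J)$. Put
\[
 \sigma:=\sum_{x\in\mathcal V_0}\nu(x)|a(x)|\sqrt{u(x,x)},\qquad
 \tau:=\sum_{x\in\mathcal V_1}\nu(x)|a(x)| .
\]

\emph{Bound on $B$.} On $\mathcal V_0$ the function $a$ is negative. Keeping
only the diagonal of $u$, and using the Cauchy--Schwarz inequality and
\eqref{eq:V0}, the pairs in $\mathcal V_0^2$ contribute at least
\[
 \sum_{x\in\mathcal V_0}\nu(x)^2a(x)^2u(x,x)
 -\Big(\sum_{x\in\mathcal V_0}\nu(x)|a(x)|\Big)^2
 \ge\frac{\sigma^2}q-\frac{\sigma^2}{2q}.
\]
For $x\in\mathcal V_0$ and $y\in\mathcal V_1$, we have
$|u(x,y)-1|\le8q^3\sqrt{u(x,x)}$. On $\mathcal V_1^2$, we have
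$|u-1|\le64q^6$. Hence
\begin{equation}\label{eq:B}
 B\ge\frac{\sigma^2}{2q}-16q^3\sigma\tau-64q^6\tau^2
 \ge\frac{\sigma^2}{4q}-64q^6(4q+1)\tau^2 .
\end{equation}

\emph{Bound on $\tau$.} Fix $x\in\mathcal V_1$. Write $\{x,z\}=\{y,y'\}$ with
$\rho:=g(y)/g(y')\le1$. The assumption $K(y,y')\le K(y,y)$ says that
$u(y,y')\le\rho\,u(y,y)$. Thus
$1-\Delta(y,y')\le\sqrt\rho\,(1+\Delta(y,y))$, and
\[
 1-\sqrt\rho\le\Delta(y,y')+\Delta(y,y)\le\frac{4\sqrt J}{\nu(x)} .
\]
The last step bounds two single terms of $J$, using $\nu\ge\nu(x)$ and
$w\ge1/2$ on $\{x,z\}$. The inequality $1-e^{-v}\ge v/(1+v)$ for $v\ge0$,
together with \eqref{eq:V1}, now gives
\begin{equation}\label{eq:logg}
 \Big|\ln\frac{g(x)}{g(z)}\Big|=\ln\frac1\rho
 \le\Big(2+\ln\frac1\rho\Big)(1-\sqrt\rho)\le\frac{16q\sqrt J}{\nu(x)} .
\end{equation}
As $|a(x)|\le2s\ln(1/\rho)$, summing over $x$ gives $\tau\le32q^2s\sqrt J$.

By the choice of $s$,
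\[
 (1+s)\,64q^6(4q+1)\tau^2\le5\cdot2^{16}q^{11}s^2J\le sJ/2 .
\]
With \eqref{eq:B} and $w\le2$, we conclude that
\[
 \Lambda\ge1+\frac14\Big(\frac{sJ}2+\frac{\sigma^2}{4q}\Big)\ge1 .
\]

Finally, suppose $P\ge\eta$. By \eqref{eq:V0},
\[
 \sigma^2\ge\sum_{x\in\mathcal V_0}\frac{\nu(x)^2a(x)^2}{g(x)}
 \ge\eta(1-2^{-s})^2\nu(\mathcal V_0).
\]
On $\mathcal V_1$ we have $\nu\ge\eta/(2q)$. So for $x,y\in\mathcal V_1$, the
definition of $J$ and \eqref{eq:logg} show that $\Delta(x,y)$ and
$|g(x)-g(z)|$ are $O(\sqrt J)$, with constants depending on $q$ and $\eta$.
All three factors of $K(x,y)=g(x)g(y)u(x,y)$ are bounded there. Hence
$|K(x,y)-g(z)^2|=O(\sqrt J)$, and \eqref{eq:remainder} follows.
\end{proof}

We now prove the proposition. For a product distribution, $Q$ is a product
over positions. Therefore $h(\ell)$, $\kappa$, $\log N$, and $\log b$ are
sums over positions, and it suffices to treat $n=1$. Write $P$ for the letter
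distribution, and delete the symbols outside its support.

(i) Let $\phi_\ell:=\E d_\ell^{1+s}$, where the expectation is under
$P^\ell$. Then $s\,h(\ell)=\log\phi_\ell-(1+s)\log p$. We must show that
$\phi_{\ell+1}^2\le\phi_\ell\phi_{\ell+2}$ for $0\le\ell\le k-2$.

Fix $x_{[\ell]}$ with $d_\ell(x_{[\ell]})>0$. Let $\mathcal V$ be the set of
$x$ for which $(x_{[\ell]},x)$ is confusable. Put $v:=P(\mathcal V)$ and
$\bar P:=P(\cdot\,|\mathcal V)$. Let $\pi_j$ be the probability that
$x_{[\ell]}$, followed by $j$ independent symbols drawn from $\bar P$, is
confusable. We claim that
\begin{equation}\label{eq:pi}
 \pi_{j+1}\ge\frac{\pi_j}{4q^2},\qquad j\ge0 .
\end{equation}
This is clear for $j=0$, since $\pi_0=\pi_1=1$. For $j\ge1$, repeating the
most likely symbol gives $\pi_j\ge q^{-j}$. Call $x$ rare if
$\bar P(x)<1/(2q^2)$. All $j$ symbols are rare with probability at most
$(2q)^{-j}\le\pi_j/2$. Any other confusable outcome stays confusable if the
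next symbol repeats one that is not rare. This proves \eqref{eq:pi}.

Let $r:=k-\ell$. For $x,y\in\mathcal V$, define
\begin{equation}\label{eq:K}
 K(x,y):=\frac1{\pi_r}\pr\big\{(x_{[\ell]},x,y,\bar X_1,\dots,\bar X_{r-2})
 \text{ is confusable}\big\},
\end{equation}
where the $\bar X_i$ are independent with distribution $\bar P$. This kernel
is symmetric and has mean one under $\bar P^2$. It satisfies $K(x,x)>0$ and
$K(x,y)\le K(x,x)$. By \eqref{eq:pi}, $K\le\pi_{r-2}/\pi_r\le16q^4$ and
$g\le\pi_{r-1}/\pi_r\le4q^2$. So Lemma~\ref{lem:kernel} applies to $\bar P$
and $K$. For $x,y\in\mathcal V$,
\[
 d_{\ell+1}(x_{[\ell]},x)=\frac{d_\ell(x_{[\ell]})\,g(x)}v,\qquad
 d_{\ell+2}(x_{[\ell]},x,y)=\frac{d_\ell(x_{[\ell]})\,K(x,y)}{v^2},
\]
and these functions vanish if a new symbol lies outside $\mathcal V$. The
powers of $v$ cancel, and $\Lambda\ge1$ becomes
\[
 \E\big[d_{\ell+1}^{1+s}\,\big|\,x_{[\ell]}\big]^2\le
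 d_\ell(x_{[\ell]})^{1+s}\;\E\big[d_{\ell+2}^{1+s}\,\big|\,x_{[\ell]}\big].
\]
This also holds when $d_\ell(x_{[\ell]})=0$. Taking square roots, averaging
over $x_{[\ell]}$, and applying the Cauchy--Schwarz inequality proves
convexity.

The second difference of $h$ at $1$ is $\kappa$. So the sequence
$h(\ell)-\kappa\max\{\ell-1,0\}$ is also convex. Comparing it with its chord
from $0$ to $k$ gives \eqref{eq:chord}.

(ii) From now on, use the kernel \eqref{eq:K} with $\ell=0$. Then
$\bar P=P$, $\nu=Q_1$, and $s\kappa=\log\Lambda$. Suppose $\kappa=0$. By
\eqref{eq:remainder} with $\eta=\min P$, the set $\mathcal V_0$ is empty and
$K(x,y)=K(x,x)$ for all $x,y$. Thus in any confusable $k$-tuple, one copy of a
repeated symbol may be replaced by any symbol. Every $k$-tuple is reached from
a constant one by such replacements, so $p=1$.

(iii) Let $\mathcal B$ be a confusable set with $P(\mathcal B)=b$. No symbol
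can be added to $\mathcal B$ without destroying confusability. Also
$1\le p/b^k\le2^q$. Since $k\log\frac1{bN}=\log(p/b^k)$, and this quantity
lies in $[0,q]$, it suffices to show that the bracket in
\eqref{eq:remainder} is at least a constant multiple of $\ln(p/b^k)$.

Let $x\in\mathcal U\subseteq\mathcal V$ and $j\ge q$. For independent symbols
$X_i$ with distribution $P$,
\begin{equation}\label{eq:enumerate}
 \pr\big\{X_1=x,\ \{X_1,\dots,X_j\}=\mathcal U\big\}\ge\eta^qP(\mathcal U)^j .
\end{equation}
To see this, let the first $|\mathcal U|$ symbols enumerate $\mathcal U$ and
let the others lie in $\mathcal U$. Taking $j=k$ and summing over confusable
sets $\mathcal U$ that contain $x$ gives
$\nu(x)\ge\eta^q\,Q\{x\text{ occurs in the tuple}\}$.

If every symbol outside $\mathcal B$ lies in $\mathcal V_0$, it follows that
\[
 \nu(\mathcal V_0)\ge\eta^q\big(1-b^k/p\big)\ge(\eta/2)^q\ln(p/b^k).
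\]
Otherwise, choose $y\in\mathcal V_1\setminus\mathcal B$ and any
$x\in\mathcal B$. If $x\in\mathcal V_0$, then \eqref{eq:enumerate} gives
$\nu(\mathcal V_0)\ge\eta^qb^k/p\ge(\eta/2)^q$. If $x\in\mathcal V_1$, consider
the event that the $k-2$ random symbols in \eqref{eq:K} form exactly the set
$\mathcal B$. It contributes to $K(x,x)$ but not to $K(x,y)$. By
\eqref{eq:enumerate},
\[
 K(x,x)-K(x,y)\ge\eta^qb^{k-2}/p\ge(\eta/2)^q .
\]
In these last two cases the bracket is at least a positive constant, which
suffices because $\ln(p/b^k)\le q$.

\subsection{Proof of Theorem~\ref{thm:main}}

Apply \eqref{eq:moment} with $\tilde Q=Q$ and $\alpha=s$. Using
$\binom k\ell/\binom M\ell\le(k/M)^\ell$ and \eqref{eq:chord}, we obtain
\begin{equation}\label{eq:master}
 \epsilon^{-s}\le1+\sum_{\ell=1}^k\binom k\ell
 \Big(\frac{kN}M\Big)^{s\ell}2^{-s\kappa(k-\ell)/k}.
\end{equation}
Since $\kappa\ge0$, the binomial theorem gives \eqref{eq:main}. The right
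side of \eqref{eq:main} is at least $2^{-k/s}\min\{1,M/(kN)\}^k$. By
\eqref{eq:union}, this is at least $C_q^{-k}\min\{1,\lambda\}$, which proves
\eqref{eq:twosided}.

\subsection{Proof of Theorem~\ref{thm:allL}}

The first implication follows from \eqref{eq:union}. For the second, let
$M\ge CkN$. If $k<q+2$, then \eqref{eq:main} gives
$\epsilon\ge\exp(-kC^{-s}/s)$, which is at least $1-e^{-k}$ once $C$ is large
in terms of $q$.

Now let $k\ge q+2$. Take $c$ from Proposition~\ref{prop:convex}(iii), and put
$\delta:=s/(2e)$. Require also that $C^{-s}\le\delta$ and
$C\delta^{1/(cs)}\ge8$. By \eqref{eq:master},
\[
 \epsilon^{-s}\le1+\big(\delta+(bN)^{cs}\big)^k .
\]
If $(bN)^{cs}\le\delta$, then $\epsilon^{-s}\le1+se^{-k}$, and so
$\epsilon\ge\exp(-e^{-k})\ge1-e^{-k}$.

If $(bN)^{cs}>\delta$, then $Mb\ge8k$. The number of codewords in a fixed
confusable set of probability $b$ is binomial with mean $Mb$. By the Chernoff
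bound, it is below $Mb/2$ with probability at most $e^{-Mb/8}\le e^{-k}$.
Otherwise it is at least $k$, and the codebook fails.

\subsection{Proof of Theorem~\ref{thm:poisson}}

Here constants depend only on the channel, $L$, and $\eta$, and may change
from line to line. Put $f_\ell:=N^{k-\ell}d_\ell$. We first show that in
both cases,
\begin{equation}\label{eq:tail}
 Q\{f_\ell>2^{-cn}\}\le2^{-cn},\qquad\ell\in[L].
\end{equation}

\textbf{Product distributions.} The moment
$\E_Qf_\ell^s=2^{s(h(\ell)-\ell\log N)}$ is a product over positions. Each
factor has the form $\phi_\ell/p^{1+s(1-\ell/k)}$, computed for one letter.
It is therefore continuous in the letter distribution. By
Proposition~\ref{prop:convex}, it is at most one, and it is strictly less
than one if that letter has $p<1$.

The quantity $I$ is a sum of $n$ single-letter terms. Each is at most
$\log q$, since $p\ge\sum_xP(x)^k\ge q^{-L}$ for one letter. Thus at least
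$\eta n/(2\log q)$ terms are at least $\eta/2$. The letter distributions with
this property form a compact set, on which the factor is bounded away from
one. Hence $\E_Qf_\ell^s$ is exponentially small, and Markov's inequality
gives \eqref{eq:tail}.

\textbf{Markov chains.} View a tuple of words as an array whose $t$th column
lists the letters in position $t$. Let $\mathcal A\subseteq\mathcal X^k$ be
the set of confusable columns. For a confusable $x_{[\ell]}$, we have
$d_\ell(x_{[\ell]})=P_n^{k-\ell}(\mathcal C_1\times\dots\times\mathcal C_n)$,
where $\mathcal C_t$ is the set of ways to complete column $t$ to a member of
$\mathcal A$. Each $\mathcal C_t$ is nonempty, because a symbol can be
repeated. Altering one column of an array changes its probability by a factor
of at most $\eta^{-2k}$. Hence
\begin{equation}\label{eq:bounded}
 \text{altering one column changes }d_\ell\text{ by a factor of at most }(q/\eta^2)^k,
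\end{equation}
as long as the column stays confusable.

Let $\gamma_\ell:=-\E_Q\log f_\ell=\ell\log N-D(Q_\ell\|P_n^\ell)$, where $D$
is relative entropy. Up to a term linear in $\ell$, this is the entropy of
$Q_\ell$. That entropy is concave in $\ell$, because $Q$ is exchangeable and
conditioning reduces entropy. Since $\gamma_k=0$, we get
$\gamma_\ell\ge\gamma_1(k-\ell)/(k-1)$ for $\ell\in[L]$. Furthermore,
\[
 k\gamma_1=D(Q\|Q_1^k)\ge-\log Q_1^k(\mathcal A^n).
\]
By \eqref{eq:bounded}, altering one letter changes $Q_1=P_nd_1/p$ by a bounded
factor. So under $Q_1$, every symbol has conditional probability at least
some $\eta'>0$ given the preceding letters. As $I>0$, some column lies outside
$\mathcal A$. Therefore $Q_1^k(\mathcal A^n)\le(1-\eta'^k)^n$, and
$\gamma_\ell\ge cn$.

It remains to show that $\log f_\ell$ concentrates. Under $P_n^k$, the columns
form a Markov chain with transition probabilities $\Pi_t\ge\eta^k$. Let
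$m_t(v)$ be the probability that all later columns lie in $\mathcal A$, given
that column $t$ equals $v$. Conditioning on the next column shows that
$m_t(v)\ge\eta^km_t(v')$ for all $v,v'$. Under $Q$, the columns form a Markov
chain on $\mathcal A$ with transition probabilities
\[
 \frac{\Pi_t(v'|v)m_t(v')}{\sum_{v''\in\mathcal A}\Pi_t(v''|v)m_t(v'')}
 \ge\eta^{2k}.
\]
Two copies started in different states can thus be coupled to differ in at
most $\eta^{-2k}$ columns on average. By \eqref{eq:bounded}, the martingale
of conditional expectations of $\log f_\ell$, given successive columns, has
bounded increments. Azuma's inequality gives \eqref{eq:tail}.

\textbf{Poisson approximation.} Let $Z$ count the $k$-sets of messages with
confusable codewords. Let $\tilde Z$ be the same count after
$F(1),\dots,F(k)$ are replaced by an independent tuple with distribution $Q$.
By symmetry, $\E[Z\psi(Z)]=\lambda\,\E\psi(\tilde Z)$ for every function
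$\psi$. Choose $\psi(0):=0$ and
\[
 \psi(j+1):=\int_0^1v^je^{-\lambda v}\,dv
 \in\Big[0,\frac{1-e^{-\lambda}}\lambda\Big],\qquad j\ge0 .
\]
Integration by parts gives
$\lambda\psi(j+1)-j\psi(j)=\mathbf 1\{j=0\}-e^{-\lambda}$. Taking expectations
at $j=Z$, we obtain
\begin{equation}\label{eq:stein}
 \big|\epsilon-(1-e^{-\lambda})\big|
 \le(1-e^{-\lambda})\pr\{\tilde Z\ne Z+1\}.
\end{equation}

If $\tilde Z\ne Z+1$, then either a set counted by $Z$ meets $[k]$, or a set
counted by $\tilde Z$ meets $[k]$ in exactly $\ell$ elements for some
$\ell\in[L]$. The first event has probability at most $kM^{k-1}N^{-k}$. For
the second, condition on the new tuple and use \eqref{eq:tail} and the union
bound. Altogether,
\[
 \pr\{\tilde Z\ne Z+1\}\le\frac kN\Big(\frac MN\Big)^{k-1}
 +\sum_{\ell=1}^{L}\binom k\ell
 \Big[1+\Big(\frac MN\Big)^{k-\ell}\Big]2^{-cn}.
\]
We have $M/N\le k\lambda^{1/k}$ and $N\ge2^{\eta n/2}$. So the right side is at
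most $C(1+\lambda)2^{-c_0n}$ for some $c_0>0$. By \eqref{eq:stein}, the
theorem holds when $\lambda\le2^{c_0n/2}$.

For larger $\lambda$, let $M'<M$ be the largest codebook size whose value
$\lambda'$ is at most $2^{c_0n/2}$. We have $M'\ge k$ because $p\le1$. Adding
one codeword multiplies $\lambda'$ by at most $k+1$, so
$\lambda'\ge2^{c_0n/2}/(k+1)$. The case already proved shows that the failure
probability at $M'$ is at least $1-C2^{-cn}$. Both $\epsilon$ and
$1-e^{-\lambda}$ are nondecreasing in $M$, so both are within $C2^{-cn}$ of
one. This proves the theorem.

\section{Conclusion}

For codewords with independent letters, the quantity $I_{L+1}$ of
\cite{NELK} determines the failure probability over every discrete
memoryless channel, up to a factor that depends only on the alphabet size and
the list size. For arbitrary codeword distributions it does not, and the
exact criterion we give is variational. Two questions remain open here: how
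fast the best constant $C_q$ grows with $q$, and whether
Theorem~\ref{thm:allL} holds without a lower bound on the letter
probabilities.

\begin{thebibliography}{10}

\bibitem{NELK}
P.~Noorzad, M.~Effros, M.~Langberg, and V.~Kostina, ``The birthday problem
and zero-error list codes,'' arXiv preprint, Feb. 2018.

\bibitem{GMRSW}
V.~Guruswami, J.~Mosheiff, N.~Resch, S.~Silas, and M.~Wootters, ``Threshold
rates for properties of random codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~68, 2022, arXiv:2009.04553.

\bibitem{FM}
V.~Falgas-Ravry and K.~Markstr\"om, ``Random subcube intersection graphs I:
Cliques and covering,'' \emph{Electron. J. Combin.}, vol.~23, 2016,
arXiv:1309.7375.

\bibitem{LZ}
R.~Lata{\l}a and J.~Zinn, ``Necessary and sufficient conditions for the
strong law of large numbers for $U$-statistics,'' \emph{Ann. Probab.},
vol.~28, 2000, arXiv:math/9901068.

\bibitem{FKNP}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus
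fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194,
pp.~475--495, 2021.

\bibitem{PP}
J.~Park and H.~T. Pham, ``A proof of the Kahn--Kalai conjecture,''
\emph{J. Amer. Math. Soc.}, vol.~37, pp.~235--243, 2024.

\bibitem{Talagrand}
M.~Talagrand, ``Are many small sets explicitly small?'' in \emph{Proc. 42nd
ACM Symp. Theory of Computing}, 2010, pp.~13--35.

\bibitem{MNSZ}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of
the spread lemma,'' arXiv:2209.11347, 2022.

\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' \emph{Inf. Control}, vol.~36, pp.~133--156, 1978.

\bibitem{BHJ}
A.~D. Barbour, L.~Holst, and S.~Janson, \emph{Poisson Approximation}.
Oxford University Press, 1992.

\end{thebibliography}

\end{document}
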